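# Optimal control of heterogeneous landfills with a common leachate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimal time control, by leachate re-circulation, of a landfill whose waste and microbial kinetics vary in space, the leachate being well mixed. For analytic growth functions and any number of populations, even a continuum, every optimal control consists of finitely many bang arcs and arcs of constant substrate concentration (set-points).

Suppose that there is initially no solubilized substrate. With $n_M$ Monod and $n_H$ Haldane populations, there are then at most $n_M+2n_H$ switchings until the waste falls below a level that tends to zero as the pump capacity grows. For an even number of Haldane populations, this bound is sharp up to an additive 4.

We also solve the problem to leading order when the inoculum and the discharge threshold are exponentially small, for almost all exponents. In this regime one set-point suffices for any number of Monod populations. In contrast, any schedule of an odd number $k$ of set-points is forced, to any accuracy, by some $k+1$ Haldane populations. The single set-point strategy of the homogeneous model can then be slower than the optimum by an arbitrary factor.

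## 1 Introduction

A landfill contains wastes that hydrolyze at different rates, and microbial populations whose kinetics depend on the local conditions. The operator acts on all of them through one pump, which re-circulates the leachate.

Rapaport, Bayen, Sebbah, Donoso and Torrico [1] studied the minimal time problem for a homogeneous landfill. Starting from fresh waste, their strategy pumps at full rate, possibly holds the substrate at the concentration of fastest growth, possibly returns to full rate before this regulation saturates, and then stops. They left open the effect of spatial inhomogeneity, as well as criteria involving energy and biogas.

The related syntheses concern planar systems. This is the case for fed-batch reactors with one species [2, 3, 4], and for the study of prior saturation in [5]. For analytic planar systems, Sussmann [6] showed that finitely many arcs suffice. In higher dimension, switchings of extremals can accumulate in a robust way [7].

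The closest works with several species concern the sequential batch reactor with impulse controls. Gajardo, Ramírez and Rapaport [8] treated two species with increasing growth functions, and found that a singular arc can be optimal. In [8, 9], singular arcs of that model are identified as arcs of constant substrate concentration. Attainability in a minimal time problem for a trait-structured chemostat is studied in [10]. We know of no earlier bound on the number of arcs for an arbitrary number of species.

In this work, the waste and the biomass are distributed in space and share one leachate. For analytic kinetics, we prove that optimal controls have finitely many arcs, whether or not the pump saturates. The result also covers energy and biogas criteria. For fresh waste and rational kinetics, we bound the number of switchings away from saturation by the degree of the kinetics, in the manner of Feldbaum's theorem for linear systems. Finally, for a small inoculum and a strict discharge threshold, we determine how many set-points are really needed. One is enough for Monod kinetics, while no fixed number is enough for Haldane kinetics.

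The main tool is that the biomass depends only on the time spent at each concentration. This allows us to rearrange trajectories, which replaces the planar use of Green's theorem.

Section 2 presents the model, and Section 3 gives the necessary conditions and the rearrangement lemma. Finiteness is proved in Section 4 (Theorem 1), and the switching bound in Section 5 (Theorem 2). Section 6 treats the small inoculum (Theorems 3 and 4). We conclude with consequences for operation.

## 2 Model and preliminaries

Let $(\Omega,dx)$ be a $\sigma$-finite measure space of sites, for instance a region of $\mathbb R^3$ or the set $\{1,\dots,n\}$. We write $\sigma(t,x)$ for the unsolubilized substrate, $X(t,x)$ for the biomass, and $S(t)$ for the solubilized substrate. The model is

$$
\partial_t\sigma=-uf(x,\sigma),\qquad \partial_tX=\mu(x,S)X,\qquad \dot S=u\int_\Omega f(x,\sigma)\,dx-\int_\Omega\mu(x,S)X\,dx ,
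$$

where the control $u$ is measurable with values in $[0,1]$. When $\Omega$ is a point, this is the model of [1].

All data are measurable in $x$. The initial densities $\sigma^0,X^0\in L^1(\Omega)$ are non-negative and non-zero, and $S(0)\ge0$. We set $W=\int\sigma\,dx$ and $W_0=W(0)$. The mass $M=W+S+\int X\,dx$ is conserved, and we fix $\bar M\ge M$. The following hypotheses hold throughout.

**H0.** Each $f(x,\cdot)$ is $C^1$ on $\mathbb R_+$, vanishes exactly at $0$, and satisfies $0\le\partial_\sigma f\le\Lambda$.

**H1.** The functions $\mu(x,\cdot)$ extend holomorphically, with a common bound, to a common neighborhood of $[0,\bar M]$. On this interval, $c_-s\le\mu(x,s)\le c_+s$ with constants $c_\pm>0$.

Hypothesis H1 holds for every finite family of Monod functions $\bar\mu s/(K+s)$ and Haldane functions $\bar\mu s/(K+s+s^2/K_I)$.

**Lemma 1.** *There is a positive $C^1$ function $F$ on $(0,W_0]$, with $0\le F'\le\Lambda$, such that $\dot W=-uF(W)$ for every control.*

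*Proof.* Let $\hat W$ be the total waste under the control $u=1$. For any control, $W(t)=\hat W(\int_0^tu)$. The function $\hat W$ is positive and $C^2$, and tends to $0$. It satisfies $\hat W'<0$ and $0\le\hat W''=\int f\,\partial_\sigma f\,dx\le\Lambda|\hat W'|$. Take $F=-\hat W'\circ\hat W^{-1}$. ∎

With $\rho(t,s)=\int\mu(x,s)X(t,x)\,dx$, the system becomes

$$
\dot W=-uF(W),\qquad \dot S=uF(W)-\rho(t,S),\qquad X(t,x)=X^0(x)\exp\int_0^t\mu(x,S)\,d\tau. \tag{1}
$$

The largest possible value of $\dot S$ is $A(t)=a(X(t),S(t))$, where

$$
a(X,s)=F\Big(M-s-\int X\,dx\Big)-\int\mu(x,s)X\,dx .
$$

The function $a$ is non-increasing in $X$, and strictly decreasing when $s>0$.

Given positive thresholds, the problem is to reach in minimal time the target $\mathcal T=\{W\le\underline W,\ S\le\underline S\}$ from a state outside it.

**Proposition 1.** *An optimal control exists.*

*Proof.* Use $u=1$ until $W\le\underline W$, and then $u=0$. In the second phase $\dot S\le-c_-S\int X^0dx$, so the target is attainable. Along a minimizing sequence, $(W,S)$ is uniformly Lipschitz. Extract a uniform limit of $(W,S)$ and a weak-$*$ limit of the controls, and pass to the limit in (1). ∎

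Call a control on $[0,T]$, $T>0$, *efficient* if no control reaches the same pair $(W(T),S(T))$ sooner. Time-optimal controls are efficient. So are the minimizers of any cost $T+\Phi(W(T),S(T))$ under any constraint on this pair. Such costs include the pumping effort $\int_0^Tu$, which is a function of $W(T)$. They also include biogas production proportional to the degraded mass $W_0+S(0)-W(T)-S(T)$.

Along an efficient trajectory, $S>0$ on $(0,T]$. Indeed, if $S(0)=0$, waiting with $u=0$ leaves the state at rest.

We denote by $B_0$ and $B_1$ the arcs with $u=0$ and $u=1$. A *set-point arc*, denoted $\Sigma$, is an arc on which $S$ is a positive constant, so that $u=\rho(t,S)/F(W)$. A *staircase* is a control of type $B_1\Sigma B_1\cdots\Sigma B_1B_0$, where either of the last two arcs may be absent.

## 3 Pontryagin's Principle and rearrangement

Since the state may be infinite-dimensional, we derive the form of the Maximum Principle that we need. Set

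$$
G(t,s)=\int\mu(x,s)\,\big[u(t)F'(W(t))+\mu(x,S(t))\big]\,X(t,x)\,dx\ \ge 0 .
$$

**Proposition 2.** *Let $u$ be efficient. There exist a Lipschitz function $\phi(t)$, a function $N(t,s)=\int\lambda(t,x)\mu(x,s)\,dx$ with $\lambda(t,\cdot)\in L^1$, and a constant $h$, such that almost everywhere*

$$
\dot\phi=\big(uF'(W)+\rho_s(t,S)\big)\phi-N_s(t,S),\qquad \partial_tN(t,s)=\phi(t)G(t,s), \tag{2}
$$

$$
\phi>0\Rightarrow u=1,\qquad \phi<0\Rightarrow u=0,\qquad \phi\dot S+N(t,S)=h. \tag{3}
$$

*If $\phi(t_0)=0$, then $N(t_0,\cdot)$ is not constant.*

*Proof.* In the variables $S$ and $y=\int_0^t\mu(\cdot,S)\,d\tau$, system (1) has a $C^1$ right-hand side in $\mathbb R\times L^\infty(\Omega)$. For an admissible control $v$, let $(\delta W,\delta S)$ be the derivative at $\varepsilon=0$ of the trajectory of $u+\varepsilon(v-u)$. The values of $(\delta W,\delta S)(T)$ form a convex subset of $\mathbb R^2$ that contains $0$.

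Suppose that $0$ is an interior point. Choose $v_1,v_2,v_3$ whose images form a triangle around $0$, and let $v$ range over their convex hull. For small $\varepsilon$, the endpoints at time $T-\varepsilon^2$ wind around $(W(T),S(T))$ as $v$ describes the boundary of the hull. So some $v$ reaches this point at time $T-\varepsilon^2$, contradicting efficiency.

Hence there is $(\alpha,\beta)\ne0$ with $\alpha\,\delta W(T)+\beta\,\delta S(T)\ge0$ for all $v$. Solve backward the linear system formed by the first equation of (2) and

$$
\partial_t\lambda=\phi X\,\big(uF'(W)+\mu(x,S)\big),\qquad \phi(T)=\alpha-\beta,\qquad \lambda(T)=\alpha X(T).
$$

The quantity $\phi\,\delta S+\int\lambda\,\delta y\,dx$ has derivative $\phi F(W)(v-u)$. It vanishes at time $0$ and equals $-\alpha\,\delta W-\beta\,\delta S$ at time $T$. This gives the two implications in (3).

From (2) one computes $\frac d{dt}(\phi F)=F\,(\phi\rho_s-N_s)$ and

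$$
\frac d{dt}\big[N(t,S)-\phi\rho(t,S)\big]=-u\frac d{dt}(\phi F)=-\frac d{dt}(\phi^+F).
$$

Since $\phi\dot S=\phi^+F-\phi\rho$, the last identity in (3) follows.

Finally, suppose that $\phi(t_0)=0$ and $N(t_0,\cdot)$ is constant. The constant is $N(t_0,0)=0$. Gronwall's lemma applied to (2) gives $\phi\equiv0$ and $N\equiv0$. As $N(T,\cdot)=\alpha\rho(T,\cdot)$, we get $\alpha=\beta=0$, a contradiction. ∎

Set $e(t)=h-N(t,S(t))$. This function is continuous, vanishes at the zeros of $\phi$, and equals $\phi\dot S$ elsewhere. Given a zero $t_0$ of $\phi$, we use the notation

$$
s_0=S(t_0),\qquad D=N(t_0,\cdot)-h,\qquad I(t)=\Big|\int_{t_0}^t|\phi|\,d\tau\Big| .
$$

The function $D$ is analytic and has a zero of finite order $r\ge1$ at $s_0$. By (2),

$$
e(t)=-D(S(t))-\int_{t_0}^t\phi(\tau)G(\tau,S(t))\,d\tau,\qquad \dot\phi=-D'(S)+O(|\phi|+I). \tag{4}
$$

**Lemma 2.** *Near $t_0$ one has $I(t)\le C|t-t_0|^{r+1}$. If $t_1$ is a zero of $\phi$ close to $t_0$, then*

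$$
|S(t)-s_0|^r+|e(t)|\le C\,I(t_1)\quad\text{for all $t$ between $t_0$ and $t_1$.} \tag{5}
$$

*In particular, $\dot S=0$ almost everywhere on $\{\phi=0\}$.*

*Proof.* As $S$ is Lipschitz, $|\dot\phi|\le C(|t-t_0|^{r-1}+|\phi|+I)$. Gronwall's lemma gives the first estimate.

Between $t_0$ and $t_1$, the extreme values of $S$ are attained either at zeros of $\phi$, or inside bang arcs at points where $\dot S=0$. At such points $e=0$, so $|D(S)|\le CI(t_1)$ by (4). This bounds $|S-s_0|^r$ on the whole interval, and (4) then bounds $e$.

It follows that $|S(t_1)-s_0|\le C|t_1-t_0|^{1+1/r}$. So $\dot S(t_0)=0$ whenever $t_0$ is a non-isolated zero of $\phi$ at which $S$ is differentiable. ∎

**Lemma 3.** *Let $u$ be efficient, and let $t'<t''$ be such that $S(t')\le S(t)\le S(t'')$ on $[t',t'']$. Then $S$ is non-decreasing on $[t',t'']$.*

*Proof.* Replace $S$ on $[t',t'']$ by its non-decreasing rearrangement $S^*$, which is Lipschitz and has the same end values. Define $X^*$ by (1), and set $W^*=M-S^*-\int X^*dx$. Then $X^*(t'')=X(t'')$, and $W^*$ is non-increasing from $W(t')$ to $W(t'')$. This is a trajectory for the control $u^*=-\dot W^*/F(W^*)\ge0$. We claim that $u^*\le1$, that is, $\dot S^*\le a(X^*,S^*)$.

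Let $\theta\in(t',t'')$ be a point of differentiability of $S^*$, and let $s=S^*(\theta)$. Let $\tau$ be the last time in $[t',t'']$ at which $S=s$. The times of $[t',t'']$ at which $S\le s$ all lie in $[t',\tau]$. Hence

$$
X(\tau,x)\ \ge\ X^*(\theta,x)\,\exp\int_{[t',\tau]\cap\{S>s\}}\mu(x,S)\,dt. \tag{6}
$$

Moreover $A(\tau)\ge0$. Indeed, either $S>s$ just after $\tau$, or $\tau=t''$ and $S\le s$ before $\tau$.

Suppose that $\dot S^*(\theta)>0$. For $\theta'>\theta$, let $\tau'$ be the first time after $\tau$ at which $S=S^*(\theta')$. Equimeasurability gives $\tau'-\tau\le\theta'-\theta$, while $S^*(\theta')-s\le\int_\tau^{\tau'}A$. Let $\theta'\to\theta$. In all cases we obtain

$$
\dot S^*(\theta)\le a(X(\tau),s)\le a(X^*(\theta),s), \tag{7}
$$

where the second inequality follows from (6). This proves the claim.

The new control reaches the same final state at time $T$, so it is efficient. By (3) and Lemma 2, $u^*=1$ at almost every $\theta$ with $\dot S^*(\theta)>0$. There, both inequalities in (7) are equalities, and so $X^*(\theta)=X(\tau)$. By (6), $S\le s$ before $\tau$, while $S>s$ after $\tau$. This holds for almost every level $s\in(S(t'),S(t''))$, so $S$ is non-decreasing. ∎

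## 4 Characterization of optimal solutions

We first record how $A$ varies near a time $t_0$ with $s_0=S(t_0)>0$. From (1),

$$
A(t)=A(t_0)-\kappa\,(t-t_0)+o(|t-t_0|)+O(|S(t)-s_0|), \tag{8}
$$

where

$$
\kappa=F'(W(t_0))\,\rho(t_0,s_0)+\int\mu(x,s_0)^2X(t_0,x)\,dx>0 .
$$

The same constant governs the adjoint: where $u=1$, one has $G(t,s)\to\kappa$ as $(t,s)\to(t_0,s_0)$. This coincidence is what prevents switchings from accumulating at a saturation point.

**Theorem 1.** *Let $u$ be an efficient control.*

i. *The control $u$ is a finite concatenation of arcs $B_0$, $B_1$ and $\Sigma$.*

ii. *If $S(0)=0$, then $S$ is non-decreasing up to the last time at which it attains its maximum. No arc $B_0$ occurs before that time.*

iii. *A set-point arc that lies between two arcs $B_1$ is left strictly before its control reaches the value $1$.*

*Proof.* Point ii is Lemma 3, since $S$ decreases along $B_0$.

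For i, we show that on each side of a zero $t_0$ of $\phi$ there is an open interval, adjacent to $t_0$, on which $\phi$ vanishes either identically or nowhere. Compactness and Lemma 2 then give the result. Suppose that this fails on one side. On that side, zeros of $\phi$ accumulate at $t_0$, and $I(t)>0$. We work on that side, close to $t_0$.

Where $\phi<0$ we have $|\dot S|=\rho\ge c>0$. This is clear if $s_0>0$. If $s_0=0$, then $t_0=0$, and $\phi\ge0$ near $t_0$ by ii. Since $e=\phi\dot S$, estimate (5) gives, for every zero $t_1$,

$$
\Big|\int_{t_0}^{t_1}\phi^-\,dt\Big|\le C|t_1-t_0|\,I(t_1). \tag{9}
$$

*Case $A(t_0)\neq0$.* Then also $|\dot S|\ge c$ where $\phi>0$, and (9) holds for $\phi^+$ as well. So $I(t_1)\le C|t_1-t_0|\,I(t_1)$, which is impossible for $t_1$ close to $t_0$.

*Case $A(t_0)=0$.* Here $s_0>0$. At a zero $t\ne t_0$ of $\phi$, (4) and (9) give

$$
D(S(t))=-\operatorname{sign}(t-t_0)\,(\kappa+o(1))\,I(t). \tag{10}
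$$

Thus $S(t)\ne s_0$ and $I(t)=o(|D'(S(t))|)$. By (2), $\phi$ is differentiable at $t$, and

$$
\dot\phi(t)=-(1+o(1))\,D'(S(t))\ne0 .
$$

These zeros are therefore simple, and infinitely many arcs $B_0$ and $B_1$ alternate.

Along one such arc $B_0$, the concentration decreases from a value where $D'>0$ to a value where $D'<0$. So $D$ has a strict local minimum at $s_0$, and $D\ge0$ nearby. By (10), the side under consideration is $t<t_0$.

Let $t$ belong to an arc $B_1$, and let $t_1\in(t,t_0)$ be the end of that arc. Lemma 2 gives $S(t_1)-s_0=o(t_0-t)$. On $[t,t_1]$ we have $|\dot S|=|A|\le C(t_0-t)$, because $A$ is Lipschitz. Hence $S(t)-s_0=o(t_0-t)$, and (8) yields

$$
A(t)=(\kappa+o(1))(t_0-t).
$$

Put $P(t)=\int_t^{t_0}\phi^+$. Since $D\ge0$ and $G\ge0$, formula (4) gives $\phi(t)A(t)\le(\kappa+o(1))P(t)$. Consequently, for all $t<t_0$ close to $t_0$,

$$
-\dot P(t)=\phi^+(t)\le\frac32\,\frac{P(t)}{t_0-t}.
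$$

So $P(t)/(t_0-t)^{3/2}$ is non-decreasing. It is non-negative and tends to $0$ at $t_0$, since $P=O((t_0-t)^2)$. Therefore $P\equiv0$, contradicting the presence of the arcs $B_1$. This proves i.

For iii, let $[t_0,t_1]$ be the set-point arc. On it, $N(t,\cdot)=h+D$ and $A$ is strictly decreasing. As $A(t_1)\ge0$, we get $A(t_0)>0$. Just before $t_0$ we thus have $e>0$ and $s_0-S\ge c(t_0-t)$. By (4) and Lemma 2, $D(S)\le C|S-s_0|^{r+1}$ there. Hence $D<0$ and $D'>0$ just below $s_0$.

Suppose that $A(t_1)=0$. On the following arc $B_1$ we have $S-s_0=O((t-t_1)^2)$, so (8) at $t_1$ gives $S<s_0$ just after $t_1$. Then (4) at $t_1$ gives $\dot\phi\le C(\phi+I)$. By Gronwall's lemma, this is incompatible with $\phi>0$. So $A(t_1)>0$, which is iii. ∎

Point iii extends the prior saturation phenomenon of [1, 5] to any number of populations.

## 5 Optimal strategies in the admissible case

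From now on $S(0)=0$. We consider a level $W^\flat\in(0,W_0)$ such that

$$
F(w)^2\ge C_0\,\big(1+F'(w)\big)\qquad\text{for } W^\flat\le w\le W_0. \tag{11}
$$

If $F=QF_1$, where $Q$ measures the pump capacity, then for any given $C_0$ one can take $W^\flat\to0$ as $Q\to\infty$. If $F_1$ is linear, one can take $W^\flat=O(Q^{-1/2})$.

We say that the kinetics have *degree $d$* if there is a polynomial $q$, positive on $[0,\bar M]$, such that $q$ and all the $q\,\mu(x,\cdot)$ are polynomials of degree at most $d$. For $n_M$ Monod and $n_H$ Haldane functions, one can take $d=n_M+2n_H$.

**Theorem 2.** *There is a constant $C_0$, depending only on $\mu$ and $\bar M$, with the following property. Assume $S(0)=0$ and (11). Let $u$ be efficient, and let $t^\flat=\max\{t\le T: W(t)\ge W^\flat\}$.*

i. *An arc $B_0$ that starts no later than $t^\flat$ lasts until $T$. Thus $u$ is a staircase on $[0,t^\flat]$, with increasing set-points.*

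ii. *If the kinetics have degree $d$, then $u$ has at most $d$ switchings in $(0,t^\flat)$.*

*Proof.* Since $\rho\le c_+\bar M^2$, we have $A\ge F/2$ on $[0,t^\flat]$ when $C_0$ is large. Let $t_1$ be the start of the first arc $B_0$ if this is at most $t^\flat$, and let $t_1=t^\flat$ otherwise. Put $\bar s=S(t_1)$.

On $[0,t_1]$, the concentration increases along the arcs $B_1$, and $N(t,\cdot)$ does not change along the arcs $\Sigma$. For $s\in[0,\bar s]$, let $t^+(s)$ be the first time at which $S=s$. Define

$$
E^+(s)=e(t^+(s))\ge0,\qquad K^+(s,z)=\frac{G(t^+(s),z)}{A(t^+(s))^2},
$$

with $u=1$ in $G$. Changing variables in (2) gives

$$
N(t^+(s),z)=N(t_1,z)-\int_s^{\bar s}E^+(\xi)K^+(\xi,z)\,d\xi. \tag{12}
$$

By H1 and (11),

$$
0\le K^+(\xi,z)\le Cz/C_0,\qquad |\partial_z^lK^+(\xi,z)|\le C_l/C_0, \tag{13}
$$

where $C$ and $C_l$ ($l\geq1$) depend only on $\mu$ and $\bar M$.

*Proof of i.* Suppose that $B_0$ starts at $t_1$, and that $\phi$ has a first zero $t_2>t_1$. For $s\in[S(t_2),\bar s]$, let $t^-(s)\in[t_1,t_2]$ be the time at which $S=s$. Put

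$$
E^-(s)=e(t^-(s)),\qquad K^-(s,z)=\frac{G(t^-(s),z)}{\rho(t^-(s),s)^2},
$$

with $u=0$ in $G$. Then (12) also holds with the superscript $-$. Moreover $K^-(\xi,z)\ge c_-z/(c_+\bar M^2)$. So, for $C_0$ large, $K^->K^+$ whenever $z>0$.

The difference $\Delta=E^--E^+$ satisfies

$$
\Delta(s)=\int_s^{\bar s}\Delta(\xi)K^+(\xi,s)\,d\xi+\int_s^{\bar s}E^-(\xi)\,(K^--K^+)(\xi,s)\,d\xi .
$$

The last term is positive for $s<\bar s$, because $E^->0$ inside the arc. The kernel $K^+$ is bounded and non-negative, so iterating this Volterra equation gives $\Delta(s)>0$ for $s<\bar s$. Hence $e(t_2)>0$, contradicting $\phi(t_2)=0$.

*Proof of ii.* The function $R_s(z)=q(z)\big(h-N(t^+(s),z)\big)$ is a polynomial in $z$ of degree at most $d$. Put $J_l(s)=R_s^{(l)}(s)$. By (12),

$$
J_l'=J_{l+1}-k_l(s)J_0\quad(0\le l\le d),\qquad J_{d+1}=0,
$$

where $k_l(s)=q(s)^{-1}\partial_z^l[q(z)K^+(s,z)]_{z=s}$. By (13), $k_l=O(1/C_0)$. Write this system as $J'=\mathcal AJ$.

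We may assume that there is a switching, and then $J\not\equiv0$ by the last assertion of Proposition 2. At a set-point, (2) and (3) give $J_0=J_1=0$. At a junction $B_1B_0$ we have $J_0=0$. All these zeros occur at distinct levels.

We count them by the classical factorization method of Pólya (see [11]). Let $Y$ be the fundamental matrix with $Y(0)=\mathrm{Id}$. When all the $k_l$ vanish, $Y$ is upper triangular with unit diagonal. So, for $C_0$ large, the leading principal minors of $Y$ do not vanish on $[0,\bar s]\subset[0,\bar M]$. Thus $Y=HU$ with Lipschitz factors, where $H$ is lower triangular with unit diagonal and $U$ is upper triangular and invertible.

The vector $Z=H^{-1}J$ solves a linear system with matrix

$$
U'U^{-1}=H^{-1}\mathcal AH-H^{-1}H' .
$$

The left side is upper triangular. The right side has ones on the superdiagonal and zeros above it. Hence

$$
Z_l'=\alpha_lZ_l+Z_{l+1}\quad(0\le l\le d),\qquad Z_{d+1}=0,
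$$

with bounded $\alpha_l$. Here $Z_0=J_0$, and $Z_1=J_1$ wherever $J_0=0$.

The last component of $Z$ that is not identically zero never vanishes, so it is not $Z_0$. Rolle's theorem, applied to $Z_l\exp(-\int\alpha_l)$, places a zero of $Z_{l+1}$ strictly between any two zeros of $Z_l$. So $Z_1$ has at most $d-1$ zeros.

Suppose that $J_0$ has $m$ zeros, of which $k$ are set-points. Then $Z_1$ has at least $m-1+k$ zeros, so $m+k\le d$. Each set-point accounts for at most two switchings, and a junction $B_1B_0$ for one. The number of switchings is therefore at most $m+k\le d$. ∎

If $W(T)\ge W^\flat$, the theorem describes the whole control. Otherwise, little is lost by ignoring what happens after $t^\flat$.

**Corollary 1.** *Let $S(0)=0$ and $F=QF_1$, and let the kinetics have degree $d$. As $Q\to\infty$, with the other data fixed, some staircase with at most $d+1$ switchings reaches $\mathcal T$ within $o(1)$ of the minimal time. The excess is $O(Q^{-1/2})$ if $F_1$ is linear.*

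*Proof.* Take $W^\flat\to0$ as above, so that $W^\flat\le\underline W$ for large $Q$. Follow an optimal control until $t^\flat$, and then use $u=0$. This changes $W$ by at most $W^\flat$ on $[0,T]$, and $T$ is bounded as $Q\to\infty$. Gronwall's lemma, applied to $\dot y=\mu(\cdot,M-W-\int X^0e^y\,dx)$, shows that $S(T)$ changes by $O(W^\flat)$. Afterwards $\dot S\le-c_-S\int X^0dx$, so the target is reached in a further time $O(W^\flat)$. ∎

## 6 Optimal strategies for a small inoculum

Let $\Omega$ consist of $n$ populations, with growth functions $\mu_i$ and affinities $c_i=\mu_i'(0)$. Fix $F$ and $0<\underline W<W_0<\bar M$. We take

$$
S(0)=0,\qquad X_i(0)=e^{-Lb_i},\qquad \underline S=e^{-L\ell},\qquad L\to\infty, \tag{14}
$$

with $b_i,\ell>0$, and we denote the minimal time by $T_L$. Note that $S\le W_0$.

To a trajectory on $[0,T]$ we associate the measure $\nu_L$ on $[0,W_0]$ defined by $\int g\,d\nu_L=L^{-1}\int_0^Tg(S)\,dt$. Let $\mathcal M_j$ be the set of finite positive measures $\nu$ on $(0,W_0]$ such that

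$$
\int\mu_j\,d\nu=b_j,\qquad \int\mu_i\,d\nu\le b_i\quad(i\ne j).
$$

These are the schedules under which no population reaches a macroscopic size before population $j$. Call $\nu$ *strict* if all the inequalities are strict. Let $\tau_j\in(0,\infty]$ be the infimum of the total mass $|\nu|$ over $\mathcal M_j$.

### 6.1 The limit problem and the Monod case

**Lemma 4.**

i. *Suppose that, along a sequence $L\to\infty$, some controls reach $\mathcal T$ in time $O(L)$, and that $\nu_L\to\nu$ weakly. Then for some $j$, the restriction of $\nu$ to $(0,W_0]$ lies in $\mathcal M_j$, and $\nu(\{0\})\ge\ell/(c_jW_0)$.*

ii. *Let $\nu=\sum_{l=1}^k\theta_l\delta_{s_l}\in\mathcal M_j$ be strict, with $\theta_l>0$ and $0<s_1<\dots<s_k<W_0$. Then some staircase with set-points $s_1,\dots,s_k$ reaches $\mathcal T$ in time at most $L\big(|\nu|+\ell/(c_jW_0)\big)+o(L)$.*

*Proof.* i. The quantities $X_i(T)=\exp\big(L(\int\mu_i\,d\nu_L-b_i)\big)$ are bounded, so $\int\mu_i\,d\nu\le b_i$. If this inequality is strict, then $X_i(T)\to0$. Since $\sum_iX_i(T)\ge W_0-\underline W-o(1)$, equality holds for some indices. Among them choose $j$ with $c_j$ largest.

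Fix a small $\delta>0$. As $\nu$ charges $(0,W_0]$, the concentration exceeds $\delta$ at some time when $L$ is large. After the last such time,

$$
\dot S\ge-\sum_i\mu_i(S)X_i(T)\ge-\big(c_jW_0+O(\delta)+o(1)\big)S .
$$

Since $S(T)\le e^{-L\ell}$, we get $\nu([0,\delta])\ge\ell/(c_jW_0+O(\delta))$. Let $\delta\to0$.

ii. Fix a small $\delta>0$. While $S\le s_k$ and $\sum_iX_i\le2\delta$, the speed $A$ is bounded below by a positive constant. So each set-point can be held, and passing from one to the next takes time $O(1)$.

Hold $s_l$ for a time $L\theta_l$ if $l<k$. Hold $s_k$ until $X_j=\delta$, which takes time $L\theta_k+O(1)$. By strictness, the other populations are then exponentially small. Use $u=1$ until $W=\delta$, which takes time $O(1)$, and then $u=0$.

On this last arc $\dot S\le-c_-\delta S$. So $\int S\,dt=O(1)$, and the other populations remain exponentially small. After a time $O(1)$ we have $S\le\delta$ and $X_j\ge W_0-3\delta$. From then on $\dot S\le-(c_jW_0-O(\delta))S$. Finally, let $\delta\to0$ slowly as $L\to\infty$. ∎

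**Theorem 3.** *Assume (14). For all $(b_1,\dots,b_n)$ outside a Lebesgue null set, and all $\ell>0$,*

$$
\lim_{L\to\infty}\frac{T_L}{L}=\min_j\Big(\tau_j+\frac{\ell}{c_jW_0}\Big),
$$

*and staircases with at most $n$ set-points reach $\mathcal T$ in time $(1+o(1))T_L$. If all the $\mu_i$ are Monod functions, one set-point suffices, and*

$$
\tau_j=\inf\Big\{\frac{b_j}{\mu_j(s)}\ :\ 0<s\le W_0,\ \ \frac{\mu_j(s)}{b_j}=\max_i\frac{\mu_i(s)}{b_i}\Big\}.
$$

*Proof.* The lower bound on $\liminf T_L/L$ follows from Lemma 4 i. Some $\tau_j$ is finite, since a suitable multiple of any Dirac mass on $(0,W_0]$ lies in some $\mathcal M_j$.

For $n\ge2$, let $\gamma_j$ be the infimum of $\max_{i\ne j}b_i^{-1}\int\mu_i\,d\nu$ over the positive measures with $\int\mu_j\,d\nu=1$. It is an upper semicontinuous function of $b$ that does not depend on $b_j$. By Fubini's theorem, the set where $b_j\gamma_j=1$ for some $j$ is null. Outside this set, a non-empty $\mathcal M_j$ has $b_j\gamma_j<1$, and so contains a strict measure. (For $n=1$, every element of $\mathcal M_1$ is strict.) Taking convex combinations, we obtain strict measures $\nu$ with mass arbitrarily close to $\tau_j$.

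By Fenchel's refinement of Carathéodory's theorem [12], a point in the convex hull of a compact connected subset of $\mathbb R^n$ is a convex combination of $n$ of its points. Apply this to the curve $s\mapsto(\mu_i(s))_i$, $s\in[0,W_0]$. It replaces $\nu$ by a measure with at most $n$ atoms, the same mass and the same integrals. Discard an atom at $0$, move an atom at $W_0$ slightly to the left, and rescale to restore $\int\mu_j\,d\nu=b_j$. Lemma 4 ii and a diagonal argument give the upper bound.

Now let all the $\mu_i$ be Monod functions, and let $\nu\in\mathcal M_j$. The measure $\pi=\mu_j\nu/b_j$ is a probability. Define $s$ and $\theta$ by

$$
\mu_j(s)=\int\mu_j\,d\pi,\qquad \theta=\frac{b_j}{\mu_j(s)} .
$$

Let $g(z)=z/(K+z)$ with $K\ge0$. On $(0,W_0]$, the ratio $\mu_j/g$ is a positive affine function of $\mu_j$. So $g/\mu_j$ is a convex function of $\mu_j$, and Jensen's inequality gives

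$$
\int g\,d\nu=b_j\int\frac g{\mu_j}\,d\pi\ \ge\ \theta\,g(s).
$$

Taking $g$ proportional to $\mu_i$ shows that $\theta\delta_s\in\mathcal M_j$, and that it is strict if $\nu$ is. Taking $K=0$ gives $\theta\le|\nu|$. So one atom suffices, and the formula for $\tau_j$ follows. ∎

The use of convexity of one growth function relative to another is familiar from the theory of competition under a fluctuating resource [13].

**Example.** Take $\mu_1=2s/(1+s)$, $\mu_2=5s/(4+s)$, $b_1=b_2=1$ and $W_0=2$. Then $\gamma_1=5/8$ and $\gamma_2=4/5$, so these data are not exceptional, and

$$
T_L/L\to\min\big(1+\ell/4,\ 3/5+2\ell/5\big).
$$

For $\ell>8/3$, the set-point should be just below $1$, although both populations grow faster at higher concentrations. The operator selects population 1, which is better at removing the last traces of substrate.

### 6.2 The Haldane case

For Haldane functions, the reduction to one atom fails. The reason is that their ratios include Poisson kernels

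$$
P_a(\zeta)=\frac{1-|a|^2}{|\zeta-a|^2},\qquad |a|<1,\ |\zeta|=1 .
$$

A non-negative harmonic function that vanishes at the center of the disc is zero. The next lemma is a version of this fact with finitely many test points.

**Lemma 5.** *Let $k$ be odd, and let $\zeta_1,\dots,\zeta_k$ be distinct points of the unit circle. There exist $a_1,\dots,a_k$, arbitrarily close to $0$, with the following property. Let $\pi$ and $\pi_0$ be positive measures on the circle with the same finite mass, $\pi_0$ being carried by the $\zeta_l$. If $\int P_{a_i}\,d\pi\le\int P_{a_i}\,d\pi_0$ for all $i$, then $\pi=\pi_0$.*

*Proof.* Let $\Pi(\zeta)=\prod_l|\zeta-\zeta_l|^2$, and let $m>0$ be its mean on the circle. Every real trigonometric polynomial of degree at most $k$ with a double zero at each $\zeta_l$ is a multiple of $\Pi$.

For a complex polynomial $V$ of degree at most $k$ with $V(0)=0$, and for small real $\delta$, put

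$$
\Psi_{\delta,V}(\zeta)=m-2\operatorname{Re}\frac{\zeta V'(\zeta)}{1+\delta V(\zeta)} .
$$

There is a $V_0$, of degree exactly $k$, with $\Psi_{0,V_0}=\Pi$.

We require $\Psi_{\delta,V}$ and its angular derivative to vanish at each $\zeta_l$. These are $2k$ real equations in $2k$ real unknowns. At $\delta=0$ they are affine in $V$. Their linear part is injective, because $\operatorname{Re}(\zeta V')$ has mean zero and so cannot be a non-zero multiple of $\Pi$. The implicit function theorem gives solutions $V_\delta\to V_0$.

Write $\Psi=\Psi_{\delta,V_\delta}$, with $\delta>0$ small. The function $|1+\delta V_\delta|^2\Psi$ is a trigonometric polynomial of degree at most $k$. It is therefore a multiple of $\Pi$, and the multiple is positive by continuity. So $\Psi\ge0$, with zeros exactly at the $\zeta_l$.

Define the $a_i$ by $1+\delta V_\delta(\zeta)=\prod_i(1-\bar a_i\zeta)$. If $V_\delta=\sum_l v_l\zeta^l$, the $\bar a_i$ are the roots of $z^k+\delta(v_1z^{k-1}+\dots+v_k)$. With $\epsilon=\delta^{1/k}$, the points $a_i/\epsilon$ therefore converge to the $k$-th roots of a non-zero number. Since $P_a=1+2\operatorname{Re}\frac{\bar a\zeta}{1-\bar a\zeta}$, we have

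$$
\sum_iP_{a_i}=k-\delta m+\delta\Psi .
$$

Summing the assumed inequalities gives $\int\Psi\,d\pi\le0$. So $\pi$ is carried by the $\zeta_l$, and all the inequalities are equalities.

Let $\chi=\pi-\pi_0$, $\hat\chi(l)=\int\zeta^{-l}d\chi$ and $p=(k-1)/2$. Expanding $\int P_{a_i}\,d\chi=0$ in Fourier series gives

$$
\sum_{|l|\le p}|a_i/\epsilon|^{|l|}\,(a_i/|a_i|)^{l}\ \epsilon^{|l|}\hat\chi(l)=O(\epsilon^{p+1}\|\chi\|),\qquad i=1,\dots,k .
$$

View this as a linear system in the $k$ unknowns $\epsilon^{|l|}\hat\chi(l)$. Its matrix tends to an invertible matrix of Vandermonde type. Hence $\hat\chi(l)=O(\epsilon\|\chi\|)$ for $|l|\le p$. These $k$ consecutive coefficients determine a measure carried by the $k$ points $\zeta_l$. So $\|\chi\|\le C\epsilon\|\chi\|$ with $C$ independent of $\chi$ and $\delta$, and $\chi=0$ for small $\delta$. ∎

**Theorem 4.** *Let $k$ be odd. Fix levels $0<s_1<\dots<s_k<W_0$, durations $\theta_1,\dots,\theta_k>0$, a factor $\Gamma>1$ and a small $\varepsilon>0$. There exist $k+1$ Haldane functions and exponents $b_i,\ell$, independent of $F$, such that the following holds under (14) for all large $L$. Consider any control that reaches $\mathcal T$ at a time $T\le\Gamma T_L$.*

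i. *For each $l$, the time in $[0,T]$ during which $|S-s_l|<\varepsilon$ lies between $L(\theta_l-\varepsilon)$ and $L(\theta_l+\varepsilon)$.*

ii. *If the control is optimal, or is a staircase, then for each $l<k$ it has a set-point arc at a level within $\varepsilon$ of $s_l$. These arcs end while $W>W_0-s_k$.*

*Proof.* Put $\mathcal I_l=(s_l-\varepsilon,s_l+\varepsilon)$. We take $\varepsilon<\min_l\theta_l$ so small that the closures of the $\mathcal I_l$ are disjoint and contained in $(0,W_0)$.

*The populations.* Fix $z_0$ with $\operatorname{Re}z_0<0<\operatorname{Im}z_0$. The map $\zeta(z)=(z-z_0)/(z-\bar z_0)$ sends the upper half-plane onto the disc. Apply Lemma 5 to the points $\zeta(s_l)$, and put $z_i=\zeta^{-1}(a_i)$. We take the $a_i$ so small that $\operatorname{Re}z_i<0$. For $\gamma>0$, define

$$
\mu_0(s)=\frac{s\operatorname{Im}z_0}{|s-z_0|^2},\qquad \mu_i(s)=\gamma\,\frac{s\operatorname{Im}z_i}{|s-z_i|^2}\quad(1\le i\le k).
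$$

These are Haldane functions, with $K_I=-2\operatorname{Re}z_i$ and $K=|z_i|^2/K_I$. Conformal invariance of harmonic measure gives

$$
\mu_i(s)=\gamma\,\mu_0(s)\,P_{a_i}(\zeta(s)).
$$

Let $\nu_0=\sum_l\theta_l\delta_{s_l}$. For $\eta>0$, set

$$
\ell=1,\qquad b_0=\int\mu_0\,d\nu_0,\qquad b_i=\int\mu_i\,d\nu_0+\gamma\eta .
$$

The set $\mathcal M_0$ does not depend on $\gamma$, and $\nu_0$ is a strict element of it.

*Choice of $\eta$.* For $\nu\in\mathcal M_0$, let $\pi$ and $\pi_0$ be the images of $\mu_0\nu$ and $\mu_0\nu_0$ under $\zeta$. Both have mass $b_0$, and $\int P_{a_i}\,d\pi\le\int P_{a_i}\,d\pi_0+\eta$. By weak compactness and Lemma 5, any such measures $\pi$ converge to $\pi_0$ as $\eta\to0$. We can therefore fix $\eta$ so that

$$
\theta_l-\varepsilon/2\le\nu(\mathcal I_l)\le\nu(\overline{\mathcal I_l})\le\theta_l+\varepsilon/2\qquad\text{for all }\nu\in\mathcal M_0\text{ and all } l. \tag{15}
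$$

*Choice of $\gamma$.* By Lemma 4 ii, $\limsup T_L/L\le\Theta:=|\nu_0|+1/(c_0W_0)$. Fix $\gamma$ so small that $1/(c_iW_0)>\Gamma\Theta$ for all $i\ge1$.

*Proof of i.* Take any sequence of controls as in the statement, with $L\to\infty$, and any weak limit $\nu$ of their measures $\nu_L$. Then $|\nu|\le\Gamma\Theta$, so the index given by Lemma 4 i must be $j=0$. Hence (15) holds for $\nu$. Since the sequence was arbitrary, i holds for all large $L$.

*Proof of ii.* Let $t^*$ be the first time at which $\sum_iX_i=L^{-2}$. Some population then has size at least $L^{-2}/(k+1)$, and it stays bounded afterwards. By (1), the time spent in $\bigcup_l\mathcal I_l$ after $t^*$ is $O(\log L)$. By i, the concentration spends a time of order $L$ in each $\mathcal I_l$ before $t^*$. In particular, it first reaches $s_k-\varepsilon$ at a time $\hat t<t^*$.

Before $t^*$ we have $\dot S\ge-CL^{-2}$, and $t^*=O(L)$. So $S\ge s_k-\varepsilon-O(1/L)$ on $[\hat t,t^*]$. For $l<k$, the concentration therefore spends a time of order $L$ in $\mathcal I_l$ before $\hat t$.

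On $[0,\hat t]$ the control consists of arcs $B_1$ and $\Sigma$ only. For an optimal control this is Theorem 1. For a staircase it holds because $S$ decreases along the final arc $B_0$. On this interval $W>W_0-s_k$, so $\dot S\ge F(W_0-s_k)/2$ along the arcs $B_1$ when $L$ is large. Their total duration is thus $O(1)$. Hence each $\mathcal I_l$ with $l<k$ contains the level of a set-point arc that ends before $\hat t$. ∎

**Corollary 2.**

i. *For every even $n\ge4$, there is a landfill with $n$ Haldane populations that satisfies the assumptions of Theorem 2, and whose optimal controls all have at least $2n-4$ switchings in $(0,t^\flat)$. The bound of Theorem 2 is $2n$.*

ii. *For every $\Gamma>1$, there is a landfill with four Haldane populations for which no staircase with at most one set-point reaches $\mathcal T$ within $\Gamma$ times the minimal time.*

*Proof.* For i, apply Theorem 4 with $k=n-1$. Then choose $F$ linear and large enough for (11) to hold with $W^\flat=W_0-s_k$, and take $L$ large. Each of the $k-1$ set-point arcs gives two switchings. For ii, take $k=3$. ∎

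## 7 Conclusion

We have described the optimal re-circulation of a heterogeneous landfill with a common leachate and analytic kinetics. For a landfill operated from fresh waste, the results have the following meaning.

- Heterogeneity creates neither chattering nor new kinds of arcs. The pump is off, at full rate, or regulating the concentration at a constant level. This remains true when pumping effort and biogas enter the criterion.
- Intermittent pumping is not optimal before the concentration peaks, nor while (11) holds. In the latter range, the set-points increase and the number of switchings is at most the degree of the kinetics.
- A set-point also serves to select the population that will finish the treatment. For a small inoculum and a strict threshold, one level does this to leading order for almost all Monod communities. With substrate inhibition, the number of levels may have to grow linearly with the number of populations.

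Several questions remain open. Below $W^\flat$ we prove that the number of switchings is finite, but give no bound. We do not compute switching surfaces for a feedback synthesis. The model also leaves out concentration gradients in the leachate, to which the rearrangement argument does not apply.

## References

1. A. Rapaport, T. Bayen, M. Sebbah, A. Donoso, A. Torrico, *Dynamical modelling and optimal control of landfills*, Math. Models Methods Appl. Sci. 26 (2016), 901–929; arXiv:1411.7707.
2. J. Moreno, *Optimal time control of bioreactors for the wastewater treatment*, Optimal Control Appl. Methods 20 (1999), 145–164.
3. A. Rapaport, D. Dochain, *Minimal time control of fed-batch processes with growth functions having several maxima*, arXiv:1010.4930.
4. T. Bayen, P. Gajardo, F. Mairet, *Optimal synthesis for the minimum time control problems of fed-batch bioprocesses for growth functions with two maxima*, J. Optim. Theory Appl. 158 (2013), 521–553.
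5. T. Bayen, O. Cots, *Tangency property and prior-saturation points in minimal time problems in the plane*, arXiv:1911.03652.
6. H. J. Sussmann, *The structure of time-optimal trajectories for single-input systems in the plane: the general real analytic case*, SIAM J. Control Optim. 25 (1987).
7. I. Kupka, *The ubiquity of Fuller's phenomenon*, in Nonlinear Controllability and Optimal Control, Dekker, 1990.
8. P. Gajardo, H. Ramírez, A. Rapaport, *Minimal time sequential batch reactors with bounded and impulse controls for one or more species*, SIAM J. Control Optim. 47 (2008), 2827–2856.
9. P. Gajardo et al., *Tools for improving feeding strategies in a SBR with several species*, Bioprocess Biosyst. Eng. 37 (2014).
10. C. Alvarez-Latuz, T. Bayen, J. Coville, *Target controllability for a minimum time problem in a trait-structured chemostat model*, arXiv:2602.21999.
11. W. A. Coppel, *Disconjugacy*, Lecture Notes in Math. 220, Springer, 1971.
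12. H. G. Eggleston, *Convexity*, Cambridge University Press, 1958.
13. R. A. Armstrong, R. McGehee, *Competitive exclusion*, Amer. Naturalist 115 (1980), 151–170.
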